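# Selection and Lifetime of the Steady State in Variable Step-Size LMS Algorithms Driven by the Error Magnitude

Claude

*Autonomous unpublished manuscript*

**Abstract.** The steady state of a variable step-size least-mean-squares (LMS) algorithm is usually computed from a self-consistency equation for the mean step-size. This equation can have several solutions. We ask which one the algorithm selects, and how long the others last. We assume independent real Gaussian regressors, with any positive definite covariance, and Gaussian noise. The step-size is an exponential average, with gain $\eta$, of a nonnegative, nondecreasing, unbounded function $h$ of the error magnitude. Three results are proved.

1. Suppose that $h$ grows at most quadratically and the step-size is clipped to a compact interval inside the mean-square stability range. Barring a tangency, the steady state converges as $\eta\to0$ to that of LMS at the *largest* equilibrium, which may be the upper clipping level.
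2. Suppose that $h$ grows like a power $p\ge1$. A filter started at a stable interior equilibrium with Kesten exponent $\theta>p$ leaves it after a mean time of exact order $\eta^{-\theta/p}$.
3. Without an upper clipping level, the filter diverges almost surely.

***Index Terms*** – Variable step-size, least-mean-square algorithms, metastability, heavy tails

## I. Introduction

A large step-size makes the LMS algorithm fast, and a small one makes it accurate. Variable step-size (VSS) algorithms try to obtain both by letting the observed error control the step-size [2]–[6]. Bin Saeed [1] analyzes five such rules in one framework. The step-size is assumed to decouple asymptotically from the data. It is then replaced by a constant, found by neglecting the excess mean-square error (EMSE) in the averaged step-size update.

If the EMSE is kept, the averaged update becomes a nonlinear equation. For the rules of [2] and [3], it typically has a small stable solution, which is the one approximated in [1], and a larger unstable one. An upper clipping level beyond the unstable solution is a second stable equilibrium. Which equilibrium is the steady state?

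For the model of Section II and slow step-size adaptation, we show that it is the largest one, whatever the initialization. The reason is an asymmetry. Pushing the step-size down against its drift takes a long run of small errors, which is exponentially unlikely. Pushing it up takes only one burst, and LMS produces bursts with power-law frequency even for Gaussian data. We also find the waiting time for such a burst, up to a constant factor, for rules of power growth.

The closest work on VSS algorithms is that of Gelfand, Wei and Krogmeier [7], who study stability when a data-dependent step-size is confined to an interval. Nascimento and Bermudez [8] study the divergence of the related least-mean-fourth algorithm. Power-law tails of fixed-step recursions go back to Kesten [9], and are developed for stochastic gradient descent in [10], [11]. Polynomial exit times under externally imposed heavy-tailed noise appear in [12].

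For Kesten recursions without feedback, exit times are known sharply for nonnegative matrices [13]. For signed matrices, Rhee, Ryu and Seo [14] use sub- and supermartingales to obtain the exponent, and they obtain the exact order in dimension one when that exponent is at least two. In our problem a burst changes the step-size, and hence its own exponent, while it develops. We obtain the exact order in every dimension despite this feedback.

Section II gives the model. Section III contains the analysis and applies it to specific rules. Section IV discusses examples, and Section V concludes.

## II. System Model

The observations are $d_i=u_i^Tw_o+v_i$. The regressors $u_i\sim\mathcal N(0,R)$ in $\mathbb R^M$ and the noise samples $v_i\sim\mathcal N(0,\sigma^2)$ are all independent, with $R$ positive definite and $\sigma>0$. With weight error $x_i=w_o-w_i$ and output error $e_i=u_i^Tx_i+v_i$, the algorithm is

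$$x_{i+1}=x_i-\mu_ie_iu_i,\qquad \mu_{i+1}=\operatorname{clip}\big[(1-\eta)\mu_i+\eta\,h(|e_i|)\big].\tag{1}$$

Here $0<\eta<1$, and clip is the projection onto $[\mu_{\min},\mu_{\max}]$, where $0\le\mu_{\min}<\mu_{\max}\le\infty$. The initial state is deterministic, with $\mu_0$ in this interval. Note that $\mu_{i+1}\ge(1-\eta)\mu_i$.

Throughout, $h:[0,\infty)\to[0,\infty)$ is nondecreasing, unbounded and independent of $\eta$. For $p\ge1$, we say that $h$ has *degree at most $p$* if $h(y)\le C(1+y^p)$. It has *degree $p$* if, in addition, $h(y)\ge cy^p$ for large $y$. Table I puts three of the rules in [1] in this form.

| Algorithm | $\eta$ | $h(y)$ | Degree |
|---|---|---|---|
| KJ [2] | $1-\alpha$ | $\kappa y^2$, with $\kappa=\gamma/(1-\alpha)$ | 2 |
| NC [3], with $\gamma\sigma^2\le2$ | $\alpha$ | $\mu_c\,[1+\gamma(y^2-\sigma^2)/2]$ | 2 |
| Sp [4] | $1-\alpha$ | $\kappa y$, with $\kappa=\gamma/(1-\alpha)$ | 1 |

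*Table I. Rules covered. The parameters $\alpha,\gamma$ are those of [1], and $\mu_c$ is the nominal NC step-size.*

Let $A_\mu=I-\mu uu^T$. For independent copies $A_\mu^{(j)}$, put

$$k(\mu,s)=\lim_{n\to\infty}\big(\mathrm E\|A_\mu^{(n)}\cdots A_\mu^{(1)}\|^s\big)^{1/n}.$$

Thus $k(\mu,2)<1$ is mean-square stability. Let $P_\mu$ be the transition kernel of $x_i$ at the fixed step-size $\mu$. If $h$ has degree at most $p$ and $k(\mu,p)<1$, Lemma 2 below provides an invariant law $\pi_\mu$, and we define

$$\bar h(x)=\mathrm E\,h(|u^Tx+v|),\qquad m(\mu)=\pi_\mu\bar h .$$

The averaged drift of the step-size is $\eta(m(\mu)-\mu)$, so the self-consistency equation is $m(\mu)=\mu$.

We write $\mathrm E_i,\mathrm P_i$ for conditioning on the data before time $i$, which determine $(x_i,\mu_i)$. Under $\mathrm P_i$, the error $e_i$ is centered Gaussian with variance $\sigma^2+x_i^TRx_i$. The drift of a process $F$ is $\mathcal LF=\mathrm E_iF_{i+1}-F_i$. Positive constants $c,C$ may change from line to line, but do not depend on $\eta$ or on time.

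## III. Proposed Analysis

### A. Fixed Step-Size Analysis

The first two lemmas adapt standard tools. The norm in Lemma 1 is an invariant norm in the sense of Protasov [15].

**Lemma 1.**

(a) For $\mu>0$ and $s\ge1$, there is a norm $N$ with $\mathrm EN(A_\mu x)^s=k(\mu,s)N(x)^s$ for all $x$.

(b) If $k(\mu,s)<1$, this norm satisfies $\mathrm EN(A_\nu x)^s\le(1-c\nu)N(x)^s$ for $0<\nu\le\mu$.

(c) If $k(\mu,p)<1$ with $p\ge1$, then $k(\mu,\theta)=1$ for exactly one $\theta=\theta(\mu)>p$, called the *Kesten exponent*. With the norm for $s=\theta$ and $Q=N(A_\mu x)/N(x)$,

$$\sup_{x\ne0}\mathrm EQ^s<1\quad(0<s<\theta),\qquad \inf_{x\ne0}\mathrm EQ^s>1\quad(s>\theta).\tag{2}$$

In particular, $k(\mu,s)<1$ for $0<s<\theta$.

*Proof.* (a) The seminorms with mean one on the unit sphere form a compact convex set of continuous functions. For such an $N$, put $\tilde N(x)=(\mathrm EN(A_\mu x)^s)^{1/s}$. If $\tilde N(x)=0$ for some $x\neq0$, then $N(x-\mu(u^Tx)u)=0$ for all $u$, which forces $N=0$. Hence $\tilde N$ is a norm. Schauder's theorem, applied to the normalized map, gives a norm with $\tilde N$ proportional to $N$. Iteration identifies the constant.

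(b) The function $\nu\mapsto\mathrm EN(A_\nu x)^s$ is convex and equals $N(x)^s$ at $\nu=0$.

(c) For any norm, $Q$ is a continuous unbounded function of $u$. By compactness, $\inf_x\mathrm P(Q>2)>0$, so $k(\mu,s)\ge c2^s$. Since $\log k$ is convex in $s$, and therefore continuous, a root $\theta$ exists. Strict Jensen inequalities and compactness give (2), and with it uniqueness. ∎

Put $\|f\|_s=\sup_x|f(x)|/(1+|x|^s)$.

**Lemma 2.** Let $J=[a,a']$ with $a>0$, let $s\ge1$, and suppose $k(a',s)<1$. Then there is $\rho<1$ such that, uniformly in $\mu,\nu\in J$,

$$P_\mu N^s\le\rho N^s+C,\qquad \|P_\mu^nf-\pi_\mu f\|_s\le C\rho^n\|f\|_s,\tag{3}$$

$$\|P_\mu f-P_\nu f\|_{s'}\le C|\mu-\nu|\,\|f\|_{s'}\quad\text{for each } s'\ge0.\tag{4}$$

Here $N$ is the norm for $(a',s)$, and $\pi_\mu$ is the unique invariant law.

If $h$ has degree at most $p$ and $k(a',p)<1$, then $m$ is Lipschitz on $J$, and there are functions $\chi_\mu$ with

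$$\chi_\mu-P_\mu\chi_\mu=\bar h-m(\mu),\qquad\|\chi_\mu\|_p\le C,\qquad\|\chi_\mu-\chi_\nu\|_p\le C|\mu-\nu|.\tag{5}$$

*Proof.* The drift bound follows from Lemma 1(b) and Minkowski's inequality. For $x$ in a bounded set, the density of $(u,e)$ is bounded below on compact sets. Restricting to $1\le e\le2$ shows that the law of $x-\mu eu$ dominates a multiple of Lebesgue measure on the unit ball. Harris' theorem [16] states that such a drift bound, with minorization on the sublevel sets, yields a unique invariant law and the second bound in (3). Its constants depend only on those in the hypotheses.

For (4), write the update as $x-(z^Tx+z_0)z$ with $(z,z_0)=\sqrt\mu\,(u,v)$. Only the Gaussian density $\phi_\mu$ of $(z,z_0)$ depends on $\mu$, and $|\partial_\mu\phi_\mu|\le C(1+|z|^2+z_0^2)\phi_\mu$.

Finally, take $\chi_\mu=\sum_{n\ge0}(P_\mu^n\bar h-m(\mu))$, shifted so that $\chi_\mu(0)=0$. Then

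$$m(\mu)-m(\nu)=\pi_\mu(P_\mu-P_\nu)\chi_\nu,$$

$$(I-P_\mu)(\chi_\mu-\chi_\nu)=m(\nu)-m(\mu)+(P_\mu-P_\nu)\chi_\nu .$$

Both Lipschitz bounds follow from (3) and (4). ∎

Functions of $\mu\in J$, such as $\chi_\mu$, are extended outside $J$ by their values at the nearest endpoint. We use them as correctors, following the perturbed test function method [17].

### B. Step-Size Fluctuation Analysis

The next two lemmas express the asymmetry between upward and downward motion.

**Lemma 3.** For all $a,K>0$ there is $c>0$ such that, whenever $\mu_i\ge a$,

$$\mathrm P_i\big(\min(|e_i|,|x_{i+1}|)\ge K(1+|x_i|)\big)\ge c.$$

*Proof.* Write $x_i=|x_i|\hat x$ with $|\hat x|=1$. The event $\{u_i^T\hat x\ge K',\ v_i\ge K'\}$ has probability bounded below. On it, $e_i\ge K'(1+|x_i|)$ and $|x_{i+1}|\ge(aK'^2-1)(1+|x_i|)$. Take $K'$ large. ∎

We call this event with $K=2$ a *doubling*. From any state at time $0$, a run of $\ell$ doublings gives $|e_j|\ge2^j$ for $j<\ell$.

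**Lemma 4.** Let $h$ have degree at most $p$. Let $J=[a,a']\subset[\mu_{\min},\mu_{\max}]$ with $a>0$ and $k(a',p)<1$, and let $c_0>0$. There is $K$ with the following property. Suppose that $0<\Delta\le1/2$, that $\eta\le\Delta^K$, and that $m(\mu)-\mu\ge c_0\Delta$ on $[\nu,\nu+\Delta]\subset J$. Then, for all $x_0$ and all $\mu_0\ge\nu+\Delta$,

$$\mathrm P\Big(\min_{i\le n}\mu_i<\nu\Big)\le n\exp(-\Delta^K/\eta).$$

*Proof.* Choose $s>p$ with $k(a',s)<1$. For an integer $L$, put $f(x)=\mathrm E\min(h(|u^Tx+v|),L)$.

Consider the fixed-step filter started at $x$, and condition on the regressors. Then $e_j$ is Gaussian, its variance does not depend on $x$, and its mean vanishes when $x=0$. Shifting a centered Gaussian increases its magnitude stochastically. With (3), this gives

$$P_\mu^jf(x)\ge P_\mu^jf(0)\ge m(\mu)-C\rho^j-CL^{1-s/p}.$$

Let $\psi_\mu=L^{-1}\sum_{0\le j<L}\sum_{0\le l<j}P_\mu^lf$, with $L=\lceil\Delta^{-K_1}\rceil$ and $K_1$ large. Then, for all $x$ and all $\mu\in J$,

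$$f+P_\mu\psi_\mu-\psi_\mu=\frac1L\sum_{j<L}P_\mu^jf\ge m(\mu)-\frac{c_0\Delta}2 .$$

Also $0\le\psi_\mu\le L^2$, and by (4) $\psi_\mu(x)$ is $CL^3$-Lipschitz in $\mu$. For large $K$, the map $\mu\mapsto\mu+\eta\psi_\mu(x)$ is therefore increasing.

Put $Z_i=\mu_i+\eta\psi_{\mu_i}(x_i)$. While $\mu_i\in[\nu,\nu+\Delta/2]$, we have

$$\mu_{i+1}\ge\tilde\mu:=(1-\eta)\mu_i+\eta\min(h(|e_i|),L),$$

because $\tilde\mu\le\mu_{\max}$. Hence $Z_{i+1}-Z_i\ge\xi:=\tilde\mu+\eta\psi_{\tilde\mu}(x_{i+1})-Z_i$, where

$$|\xi|\le C\eta L^2,\qquad \mathrm E_i\xi\ge\tfrac12c_0\eta\Delta-C\eta^2L^4\ge\tfrac14c_0\eta\Delta .$$

By Hoeffding's lemma, $e^{-\lambda Z_i}$ is a supermartingale during each visit to this interval, with $\lambda=c\Delta/(\eta L^4)$.

A visit from above starts with $Z\ge\mu\ge\nu+\Delta/2-\eta a'$. If it ends below $\nu$, then $Z\le\nu+\eta L^2$, so $Z$ has dropped by at least $\Delta/4$. This has probability at most $e^{-\lambda\Delta/4}$. At most $n$ visits start by time $n$, and enlarging $K$ completes the proof. ∎

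### C. Steady-State Analysis

**Theorem 1.** Let $h$ have degree at most $p$, let $0<\mu_{\min}<\mu_{\max}<\infty$, and suppose $k(\mu_{\max},p)<1$. Define

$$\mu_+=\max\{\mu\in[\mu_{\min},\mu_{\max}]:m(\mu)\ge\mu\},$$

with $\mu_+=\mu_{\min}$ if the set is empty. To exclude a tangency, assume that either $\mu_+=\mu_{\min}$, or $m(\mu)>\mu$ at points of the interval arbitrarily close to $\mu_+$. Then, for every initial state and every $f$ with $\|f\|_p<\infty$,

$$\lim_{\eta\to0}\limsup_{i\to\infty}\mathrm E|\mu_i-\mu_+|=0,\qquad \lim_{\eta\to0}\limsup_{i\to\infty}|\mathrm Ef(x_i)-\pi_{\mu_+}f|=0 .$$

With $p=2$, this covers the mean-square deviation and the EMSE. The step-size does become a constant, as the decoupled analysis supposes, and that constant is $\mu_+$.

*Proof.* Let $J=[\mu_{\min},\mu_{\max}]$, and choose $s\in(p,2p]$ with $k(\mu_{\max},s)<1$. The drift bound in (3) is uniform on $J$, so $\mathrm E|x_i|^s\le C$. Fix $\epsilon>0$.

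*Step-sizes below $\mu_+$.* We may assume $\mu_+>\mu_{\min}$. Choose $[\nu,\nu+\Delta]\subset J\cap[\mu_+-\epsilon,\mu_+]$, with $\Delta\le1/2$, on which $m(\mu)-\mu\ge\Delta$. By Lemma 4, once $\nu+\Delta$ is reached, a fall below $\nu$ within $n$ steps has probability at most $ne^{-c_1/\eta}$.

From any state, $\ell$ doublings force the step-size to reach $\nu+\Delta$, provided that

$$\eta\sum_{j<\ell}\big(h(2^j)-\mu_{\max}\big)\ge\mu_{\max}.$$

Since $h$ is unbounded, some $\ell=o(1/\eta)$ suffices. By Lemma 3, the run has probability at least $c^\ell=e^{-o(1/\eta)}$.

Take $n=\lceil e^{c_1/(2\eta)}\rceil$. With probability $1-o(1)$, uniformly in the starting state, a window of $n$ steps contains a rise to $\nu+\Delta$ and no later fall below $\nu$. Hence $\sup_{i\ge n}\mathrm P(\mu_i<\mu_+-\epsilon)\to0$.

*Step-sizes above $\mu_+$.* Put

$$\varphi(\mu)=\max(\mu-\mu_+-\epsilon,0)^2,\qquad \Phi_i=\varphi(\mu_i)+\eta\varphi'(\mu_i)\chi_{\mu_i}(x_i).$$

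Where $\varphi'>0$, we have $m(\mu)-\mu\le-c$, and the lower clip is inactive for small $\eta$. The upper clip can only decrease $\mu_{i+1}$. Moreover, $|\mu_{i+1}-\mu_i|\le C\min(1,\eta(1+|e_i|^p))$. Taylor's formula and (5) give

$$\mathcal L\Phi\le\eta\varphi'(\mu_i)(m(\mu_i)-\mu_i)+C\eta^{s/p}(1+|x_i|^s).$$

Since $|\mathrm E\Phi_i-\mathrm E\varphi(\mu_i)|\le C\eta$, it follows that $\mathrm E\Phi_{i+1}\le(1-c\eta)\mathrm E\Phi_i+C\eta^{s/p}$. Thus $\limsup_i\mathrm E\varphi(\mu_i)\to0$. As $\epsilon$ is arbitrary, the first limit follows.

*The weights.* Telescoping with (3) and (4) gives

$$|\mathrm Ef(x_{i+n})-\pi_{\mu_+}f|\le C\rho^n+C\sum_{j<n}\mathrm E\big[|\mu_{i+j}-\mu_+|(1+|x_{i+j}|^p)\big].$$

For fixed $n$, the sum vanishes in the double limit by Hölder's inequality. Now let $n\to\infty$. ∎

### D. Lifetime Analysis

Let $h$ have degree $p$. We call $\mu_*\in(\mu_{\min},\mu_{\max})$ a *stable equilibrium* if $k(\mu_*,p)<1$ and

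$$(\mu-\mu_*)(m(\mu)-\mu)\le-c(\mu-\mu_*)^2\quad\text{near }\mu_*.\tag{6}$$

Condition (6) holds when $m(\mu_*)=\mu_*$ and $m'(\mu_*)<1$. By (2) and continuity, Lemma 2 applies on a closed interval $J\subset(\mu_{\min},\mu_{\max})$ around $\mu_*$. Let $T_b=\inf\{i:\mu_i\ge b\}$.

**Theorem 2.** Let $h$ have degree $p\ge1$, let $\mu_*$ be a stable equilibrium, and put $\theta=\theta(\mu_*)$. Fix $x_0$, $\mu_0=\mu_*$, $\delta>0$, and a finite $b\in(\mu_*,\mu_{\max}]$. For all sufficiently small $\eta$ and all $n\ge1$,

$$\mathrm P\Big(\max_{i\le n}|\mu_i-\mu_*|>\delta\Big)\le Cn\,\eta^{\theta/p},\tag{7}$$

$$c\,\eta^{-\theta/p}\le\mathrm ET_b\le C\,\eta^{-\theta/p}.\tag{8}$$

The cases $\mu_{\min}=0$ and $\mu_{\max}=\infty$ are allowed.

In the proof, $t=\eta^{-1/p}$ is the error size that moves the step-size by an amount of order one. The norm $N$ is that of Lemma 1 for $(\mu_*,\theta)$. We put $Q=N(A_{\mu_i}x_i)/N(x_i)$, using any fixed direction when $x_i=0$.

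*Proof of (7).* We may take $\delta$ small. Put

$$r_i=\frac{1+N(x_i)}t,\qquad D_i=|\mu_i-\mu_*|,\qquad\tau=\inf\{i:\max(r_i,D_i)>\delta\}.$$

All drifts are computed for $i<\tau$, and we drop the index $i$. Note that $r\ge1/t$. Let $\Gamma$ denote a sufficiently large fixed polynomial in $|u_i|$ and $|v_i|$. From (1),

$$r_{i+1}\le\Gamma r,\qquad|r_{i+1}-Qr|\le\Gamma/t,\qquad|\mu_{i+1}-\mu_i|\le\Gamma r^p .$$

Hence $\mathrm E_ir_{i+1}^s=r^s\,\mathrm E_iQ^s+O(r^{s-1}/t)$ for $s\ge1$. The moment $\mathrm E_iQ^s$ is Lipschitz in $\mu_i$. For each fixed $s$ and small $\delta$, (2) and Young's inequality give

$$\begin{aligned}
\mathcal Lr^s&\le-cr^s+Ct^{-s}&&(1\le s<\theta),\\
\mathcal Lr^\theta&\le CDr^\theta+Cr^{\theta-1}/t,\\
\mathcal Lr^s&\ge cr^s-Ct^{-s}&&(s>\theta).
\end{aligned}\tag{9}$$

These constants remain valid when $\delta$ is decreased.

Now fix $s\in(p,\min(2p,\theta))$ and $\beta=\theta+p/2$. Choose an even $q\ge4$ with $p(q-2)>\beta$ and $(s-p)q/2\ge\theta$. Then choose $\epsilon\in(0,1/2)$ with $\epsilon q<\theta-p$.

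*Step 1: the weight error.* Define

$$W=r^\theta-\min(r^\beta,r^\theta/2)+(Kt^{-\epsilon}+D)\,r^{\theta-\epsilon}\ \ge\ r^\theta/2 .$$

The last term pays for the change of exponent caused by $D\ne0$. For all $y\ge0$ we have $0\le y^\beta-\min(y^\beta,y^\theta/2)\le2y^{\beta+p/2}$. Also $r^{\theta-1}/t\le t^{-\epsilon}r^{\theta-\epsilon}$. Thus (9) gives

$$\begin{aligned}\mathcal LW\le{}&CDr^\theta+Ct^{-\epsilon}r^{\theta-\epsilon}-cr^\beta+Ct^{-\beta}+Cr^{\beta+p/2}\\
&+(Kt^{-\epsilon}+D)(-cr^{\theta-\epsilon}+Ct^{\epsilon-\theta})+Cr^{\theta-\epsilon+p}.\end{aligned}$$

Take $K$ large and $\delta$ small. Since $\theta-\epsilon+p>\beta$ and $Dt^\epsilon\le1+D^qt^{\epsilon q}$,

$$\mathcal LW\le-cr^\beta+Ct^{-\theta}+Ct^{\epsilon q-\theta}D^q.\tag{10}$$

*Step 2: the step-size.* Put $Z=\mu-\mu_*+\eta\chi_\mu(x)$. Then $|Z-(\mu-\mu_*)|\le Cr^p$ and $|Z_{i+1}-Z_i|\le\Gamma r^p$. For small $\delta$, $|Z|\le1$. By (5),

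$$\mathcal LZ=\eta(m(\mu)-\mu)+O(r^{2p}).$$

The error term includes clipping. Indeed, $J$ is at a positive distance from the clipping levels, so the correction is at most a constant times the squared unclipped increment.

By (6) and the Lipschitz property of $m$, we have $Z(m(\mu)-\mu)\le-cZ^2+Cr^{2p}$. Taylor's formula now yields

$$\mathcal LZ^q\le-c\eta Z^q+CZ^{q-2}r^{2p}+Cr^{pq}.$$

For any $\omega>0$, $Z_{i+1}^{q-2}\le(1+\omega)Z^{q-2}+C_\omega(\Gamma r^p)^{q-2}$. Taking $\omega$ small and using (9),

$$\mathcal L(Z^{q-2}r^s)\le-cZ^{q-2}r^s+CZ^{q-2}t^{-s}+Cr^{p(q-2)}.$$

For any $\omega'>0$, Young's inequality and the choice of $q$ give

$$Z^{q-2}t^{-s}=\eta Z^{q-2}t^{p-s}\le\omega'\eta Z^q+C_{\omega'}t^{-\theta}.$$

Let $U=Z^q+K'Z^{q-2}r^s$. Take $K'$ large and then $\omega'$ small. Since $r^{2p}\le r^s$ and $Z^q\ge cD^q-Cr^{pq}$,

$$\mathcal LU\le-c\eta D^q+Cr^{p(q-2)}+Ct^{-\theta}.\tag{11}$$

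*Step 3: conclusion.* We have $t^{\epsilon q-\theta}=o(\eta)$ and $p(q-2)>\beta$. Adding (10) and (11) therefore gives $\mathcal L(W+U)\le Ct^{-\theta}$ for small $\delta$ and $\eta$.

Initially, $W+U\le Ct^{-\theta}$. At time $\tau$, $W+U\ge r^\theta/2+Z^q\ge c$, because $D\le|Z|+Cr^p$. Optional stopping gives $\mathrm P(\tau\le n)\le Cnt^{-\theta}$, which proves (7). ∎

*Proof of (8).* The lower bound follows from (7) with $\delta<b-\mu_*$. For the upper bound, put $\Delta=1/\log t$ and $S=\inf\{i:\mu_i<\mu_*-2\Delta\}$. Lemma 4 and (6) give, for small $\eta$,

$$\mathrm P(S\le n)\le n\exp(-\eta^{-1/2}).\tag{12}$$

*Step 1: a submartingale.* Let $i<\min(T_b,S)$. As a function of the step-size, $\mathrm EQ^\theta$ is convex and equals one at $0$ and at $\mu_*$. It is therefore at least one above $\mu_*$, and at least $1-C\Delta$ on $[\mu_*-2\Delta,\mu_*]$.

The derivative of $s^{-1}\log\mathrm EQ^s$ with respect to $s$ is

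$$\frac{\mathrm E[Q^s\log(Q^s/\mathrm EQ^s)]}{s^2\,\mathrm EQ^s}.$$

It is positive because $Q$ is nonconstant. By compactness, it is bounded below over all directions, all step-sizes in $[\mu_*/2,b]$, and all $s\in[\theta,\theta+1]$. Hence $\mathrm E_iQ^\vartheta\ge1$ for $\vartheta=\theta+K_0\Delta$, with $K_0$ a large constant. This change of exponent costs only a constant factor:

$$B:=1+t^\vartheta=1+e^{K_0}t^\theta .$$

Put $Y_i=1+N(x_i)^\vartheta$ and $G=Y_{i+1}/Y_i$. Jensen's inequality in $v_i$ gives $\mathrm E_iG\ge1$. Lemma 3 gives $\mathrm P_i(G\ge2)\ge c$. Since $\mu_i\le b$, we also have $\mathrm E_iG^4\le C$.

*Step 2: a bounded process with positive drift.* The function $F(y)=y-\log y+y^2/B$ is positive and increasing on $[1,\infty)$, and

$$F(Y_{i+1})-F(Y_i)=F'(Y_i)Y_i(G-1)+(G-1-\log G)+(G-1)^2Y_i^2/B .$$

Thus $\mathcal LF(Y)\ge c+cY_i^2/B$.

Suppose $Y_i\le B$. Then $F(Y_i)\le2B$ and $F(Y_{i+1})\le(G+G^2)Y_i$. Capping $F$ at $KB$, with $K\ge2$, lowers its drift by at most

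$$\mathrm E_iF(Y_{i+1})^2/(KB)\le CY_i^2/(KB).$$

For large $K$, the capped process still has drift at least $c$.

Suppose instead that $Y_i>B$, so that $N(x_i)>t$. Since $h$ has degree $p$, Lemma 3 gives $\mathrm P_i(\eta h(|e_i|)\ge b)\ge c$.

For large $K'$, the process

$$\min(F(Y_i),KB)+K'B\,\mathbf 1\{\mu_i\ge b\}$$

therefore has drift at least $c$ in both cases. It takes values in $[0,(K+K')B]$, so

$$\mathrm E\min(T_b,S)\le Ct^\theta.\tag{13}$$

*Step 3: removing $S$.* We first show that $\mathrm ET_b\le t^{C_1}$ from every state, for some constant $C_1$. Let $n=\lceil1/\eta\rceil$. Either $T_b\le n$, or

$$\mu_n\ge\eta\sum_{j<n}(1-\eta)^{n-1-j}\,\mathbf 1\{h(|e_j|)\ge1\}.$$

The right side lies in $[0,1]$ and has mean at least $c$. It therefore exceeds $c/2$ with probability at least $c/2$. The step-size then stays above $c/4$ for a further $C\log t$ steps. A run of that many doublings reaches $b$ and has probability at least $t^{-C}$. Repeating the attempt proves the claim.

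By (12), (13) and Markov's inequality at time $\lceil t^{C_1}\rceil$, we have $\mathrm P(S<T_b)\le Ct^{\theta-C_1}$. The strong Markov property gives

$$\mathrm ET_b\le\mathrm E\min(T_b,S)+t^{C_1}\mathrm P(S<T_b)\le Ct^\theta .\qquad∎$$

### E. Divergence Analysis

Kwong and Johnston [2] clip the step-size, whereas the rules are listed in [1] without limits. The upper limit cannot be omitted.

**Theorem 3.** Let $\mu_{\max}=\infty$. For every $\eta\in(0,1)$ and every initial state, $\mu_i\to\infty$ and $|x_i|\to\infty$ almost surely.

If the hypotheses of Theorem 2 also hold, let $T'_b$ be the last time at which $\mu_i<b$. Then $\eta^{\theta/p}T'_b$ is bounded away from zero and infinity in probability as $\eta\to0$.

*Proof.* Write $x_i=|x_i|\hat x$ with $|\hat x|=1$, and put $\xi=u_i^T\hat x$. The variable

$$H=\frac{\hat x^Tx_{i+1}}{1+|x_i|}=\frac{|x_i|-\mu_i(\xi^2|x_i|+\xi v_i)}{1+|x_i|}$$

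is a quadratic polynomial in Gaussian variables, with conditional variance at least $c\mu_i^2$. For such polynomials, the Carbery–Wright inequality [18] states that $\mathrm P(|H|\le y)\le Cy^{1/2}(\mathrm EH^2)^{-1/4}$. Hence $\mathrm E_i|H|^{-1/4}\le C\mu_i^{-1/4}$.

Put $V_i=(1+|x_i|)^{-1/4}$, so that $V_{i+1}\le|H|^{-1/4}V_i$. There is thus a constant $b_0$ with $\mathrm E_iV_{i+1}\le V_i/2$ whenever $\mu_i\ge b_0$. The conditional law of $e_i$ also gives $\mathrm P_i(|e_i|\le y)\le Cy^{1/4}V_i$.

Take $b_2>b_1\ge b_0$, and choose $y$ with $\eta h(y)\ge b_1$. Start from any state with $\mu_0\ge b_2$, and let $S$ be the first time that $\mu_i<b_1$. Then $\mathrm E[V_i;S>i]\le2^{-i}$. The event $S=i+1$ requires both $|e_i|<y$ and $(1-\eta)^{i+1}b_2<b_1$. Therefore

$$\mathrm P(S<\infty)\le Cy^{1/4}\,2^{-\log(b_2/b_1)/|\log(1-\eta)|}.\tag{14}$$

On $\{S=\infty\}$ we have $\sum_iV_i<\infty$ almost surely, so $|x_i|\to\infty$.

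Fix $\eta$. Every level $b_2$ is reached almost surely, since $\mathrm P_i(\eta h(|e_i|)\ge b_2)\ge\mathrm P(\eta h(|v|)\ge b_2)>0$. Letting $b_2\to\infty$ in (14) shows that, almost surely, $|x_i|\to\infty$ and eventually $\mu_i\ge b_1$. As $b_1$ is arbitrary, the first claim follows.

For the second claim, take $b_1=\max(b,b_0)$, $b_2=2b_1$ and $y=C\eta^{-1/p}$. The bound (14) tends to zero with $\eta$. Hence $T_b-1\le T'_b<T_{b_2}$ with probability tending to one, and Theorem 2 applies. ∎

### F. Steady-State Step-Sizes of Specific Algorithms

For KJ and NC, $h(y)=\kappa_0+\kappa y^2$ with $\kappa_0\ge0$ and $\kappa>0$. Let $\lambda_j$ be the eigenvalues of $R$, and put

$$g(\mu)=\sum_j\frac{\mu\lambda_j}{2(1-\mu\lambda_j)}.$$

Let $\mu_{\rm ms}$ be the root of $g=1$ in $(0,1/\lambda_{\max})$. For real Gaussian data, fixed-step LMS is mean-square stable exactly when $0<\mu<\mu_{\rm ms}$, and its EMSE is then $\sigma^2g/(1-g)$ [19]. Hence

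$$m(\mu)=\kappa_0+\frac{\kappa\sigma^2}{1-g(\mu)} .$$

The steady-state step-size tabulated in [1] is $m(0)$.

The function $m$ is strictly convex, is positive at $0$, and tends to infinity at $\mu_{\rm ms}$. If $m(\mu)<\mu$ somewhere, then $m(\mu)=\mu$ has exactly two roots $\mu_*<\mu^\dagger$, and $m'(\mu_*)<1$. For $0<\mu_{\min}<\mu_*$, Theorem 1 gives

$$\mu_+=\begin{cases}\mu_*,&\mu_*<\mu_{\max}<\mu^\dagger,\\ \mu_{\max},&\mu^\dagger<\mu_{\max}<\mu_{\rm ms}.\end{cases}\tag{15}$$

In the second case, a filter started at $\mu_*$ reaches $\mu_{\max}$ after a mean time of order $\eta^{-\theta(\mu_*)/2}$.

For Sp, a stable equilibrium exists for all small $\kappa$, provided that it lies strictly between the clipping levels. To see this, run fixed-step filters $x^\mu,x^\nu$ from zero on the same data, with $\mu,\nu$ small. Since $\|x_i^\nu\|_{L^2}\le C\sqrt\nu$, there is a root $\mu_*\sim\kappa\sigma\sqrt{2/\pi}$, which agrees with [1].

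The difference $z_i=x_i^\mu-(\mu/\nu)x_i^\nu$ satisfies

$$z_{i+1}=(I-\mu u_iu_i^T)z_i-(\mu/\nu)(\mu-\nu)u_iu_i^Tx_i^\nu .$$

The first term contracts the $L^2$ norm by $1-c\mu$, so $\|x_i^\mu-x_i^\nu\|_{L^2}\le C|\mu-\nu|/\sqrt\nu$. Thus $m$ has Lipschitz constant $O(\sqrt\kappa)$ near $\mu_*$, and (6) holds. The lifetime is of order $\eta^{-\theta(\mu_*)}$.

## IV. Results and Discussion

The numbers below are evaluated from the formulas above, not simulated.

The first example is KJ with $M=4$, $R=I$, $\kappa\sigma^2=7/90$ and $0<\mu_{\min}<0.1$. Here $\mu_*=1/10$, $\mu^\dagger=7/27$ and $\mu_{\rm ms}=1/3$.

| $\mu_{\max}$ | Selected step-size | EMSE$/\sigma^2$ |
|---|---|---|
| 0.25 | 0.1 | 2/7 |
| 0.30 | 0.3 | 6 |
| $\infty$ | diverges | diverges |

*Table II. Long-run behavior of KJ. The first two rows are limits as $\eta\to0$.*

Both finite clipping levels are mean-square stable and far above $\mu_*$. Yet their steady-state EMSEs differ by a factor of 21, or about 13 dB. By (15), the design condition that preserves the small equilibrium is $m(\mu_{\max})<\mu_{\max}$. Unlike the stability condition, it involves the noise power.

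The second example concerns the lifetime. For $R=I$, the Euclidean norm is invariant in Lemma 1, so $\theta$ solves

$$\mathrm E\big(1-2\mu_*\xi^2+\mu_*^2\xi^2|u|^2\big)^{\theta/2}=1,$$

where $\xi$ is one coordinate of $u$. For $M=1$, we have $\theta=4$ at the root $\mu_*\approx0.383$ of $105\mu^3-60\mu^2+18\mu-4=0$. This is the stable KJ equilibrium for $\kappa\sigma^2\approx0.264$. Its lifetime is only of order $\eta^{-2}$, the square of the memory length of the step-size update.

At a common stable equilibrium, the lifetime exponent of Sp is twice that of KJ and NC. Also, $\theta(\mu)\to\infty$ as $\mu\to0$, because every moment $\mathrm E|A_\mu x|^s$ initially decreases in $\mu$, uniformly over unit vectors. The exponent is therefore large at small step-sizes, and there is no conflict with the finite-length simulations in [1].

The analysis has several limits. It does not identify the constant in (8), and it does not cover complex or tapped-delay-line regressors. The remaining two rules in [1], those of [5] and [6], have additional memory and are not of the form (1).

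## V. Conclusion

For independent Gaussian data and the rules (1), the self-consistency equation does not by itself determine the steady state. Under the conditions of Theorem 1, slow adaptation selects the largest equilibrium. For a rule of degree $p$, a filter started at a smaller stable equilibrium leaves it after a time of order $\eta^{-\theta/p}$. If the step-size has no upper limit, the filter diverges almost surely.
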